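# How many candidates must be remembered to win a majority?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candidates arrive one at a time and are ranked by a fixed set of voters. A voting rule may hold only a limited number of them, and a candidate that it lets go is lost for good. The rule must always hold a *Condorcet winning set*: no candidate seen so far may be preferred to everyone it holds by half of the voters. Offline, five candidates always suffice. We show that on a stream of $m$ candidates, a deterministic rule needs memory at least $2^{(1-o(1))\sqrt{2\log m}}$, and that memory $2^{O(\sqrt{\log m\,\log\log\log m})}$ is enough. We also find the best guarantee for a rule with memory $k$, up to a constant factor when $m$ is polynomial in $k$, and exactly when the stream has no end. The main algorithm adapts the thresholds and lazy updates that Bhattacharjee and Mahajan introduced for learning what to remember.

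## 1 Introduction

A hiring panel that interviews applicants over many months can keep only a few of them waiting. The others take jobs elsewhere. The panel would like a shortlist that it will not regret, meaning that no rejected applicant is preferred to the entire shortlist by a large part of the panel.

Call a set of candidates *$\alpha$-undominated* if, for every candidate $c$, less than an $\alpha$ fraction of the voters prefer $c$ to all of its members. The case $\alpha=1/2$ gives the Condorcet winning sets of Elkind, Lang and Saffidine [11]. When the whole election is known, $\alpha$-undominated sets of size $O(1/\alpha)$ exist [14, 6], and Condorcet winning sets of size five exist [15]. Neither bound depends on the number of voters or candidates.

We ask whether this survives when candidates arrive online. At each step the rule sees a newcomer and does two things:

- it decides whether to keep the newcomer, and
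- it may release candidates that it kept earlier.

How many candidates must it be able to hold? Do, Hervouin, Lang and Skowron [9] proposed online committee elections with ranked ballots as a direction for further work. We know of no earlier lower bound for our question beyond the offline ones, which left constant memory possible.

**Two obstacles:** The natural approach is to run an offline method whenever memory fills up. It fails for two reasons.

1. New arrivals change which of the old candidates are worth having, and those may be gone. Bhattacharjee and Mahajan [4] met the same problem when tracking the facts remembered by a majority of experts.
2. Being undominated is not transitive. If $W$ is undominated in the stream and $W'$ is undominated within $W$, then almost all voters may still prefer some discarded candidate to $W'$.

### 1.1 Our Contributions

Let $\kappa(m,\alpha)$ be the memory that a deterministic rule needs in order to stay $\alpha$-undominated on $m$ candidates. All logarithms are base 2.

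The second obstacle can be handled by keeping or discarding whole committees. Doing this on $d$ levels gives a merge-and-reduce algorithm.

**(Informal) Theorem 1.** *Memory about $m^{1/d}\cdot O(d/\alpha)^d$ suffices, for every $d$.*

This algorithm pays a factor $d$ on every level, because the levels share the error $\alpha$. To reduce that cost we use the method of [4]. Their value-based experts rank facts just as our voters rank candidates. Their learner represents each expert by a threshold taken from a shared store. It revises its set of active experts only when a constant fraction of them have failed, and it resets when none are left. We use such thresholds and updates to find voters who can safely be ignored for a while.

**(Informal) Theorem 2.** *Memory $2^{O(\sqrt{\log m\cdot\log((\log\log m)/\alpha)})}$ suffices.*

Our main result shows that the first obstacle cannot be avoided.

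**(Informal) Theorem 3.** *Memory $2^{\Omega(\sqrt{\log m\cdot\log(1/\alpha)})}$ is necessary, even for a rule that remembers every ballot it has ever seen.*

Thus even polylogarithmic memory cannot maintain a Condorcet winning set. The theorems have the following consequences, where $n$ is the number of voters.

| Regime | Result |
|---|---|
| Condorcet winning sets | $2^{(1-o(1))\sqrt{2\log m}}\le\kappa(m,\frac12)\le 2^{O(\sqrt{\log m\log\log\log m})}$ |
| $1/m\le\alpha\le1/\log\log m$ | $\kappa(m,\alpha)=2^{\Theta(\sqrt{\log m\log(1/\alpha)})}$ |
| Memory $k$ and $k^\rho$ candidates | The best $\alpha$ is $\Theta(k^{-\theta})$, where $\sum_{\ell\ge0}\max(0,1-\ell\theta)=\rho$ |
| Memory $k<n$, unbounded stream | The optimal worst-case number of objecting voters is exactly $n-k$ |

Two gaps remain. For constant $\alpha$, the exponents differ by a factor $O(\sqrt{\log\log\log m})$. For randomized rules against a stream fixed in advance, we rule out constant memory (Theorem 7) but do not determine the rate of growth.

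### 1.2 Related Work

Elkind, Lang and Saffidine [11] proved that Condorcet winning sets of logarithmic size exist. The first constant bound follows from Jiang, Munagala and Wang [14]. Charikar et al. [6] lowered it to six, and Song, Nguyen and Lin [15] to five. Undominated sets of size $k$ with $\alpha\approx1/k$ are the locally stable committees of Aziz et al. [1]. All of these results are offline.

The closest online model is that of Ghasemi, Seddighin and Seddighin [13] and Fujii, Oh and Sakaue [12]. With full information it is our model with memory one, and they show that constant metric distortion is achievable in it. Do et al. [9] study approval ballots when acceptances are also final. Our lower bounds cover the ranked version of their model. Dong and Peters [10] maintain proportional committees with few replacements as the candidate set changes. Under arrivals, they show that this is possible for proportionality for solid coalitions and impossible for exact rank-JR. In vote streams [8], the voters arrive and the candidates are fixed.

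Several of our tools come from elsewhere. Merge-and-reduce goes back to Bentley and Saxe [3]. The thresholds, the lazily updated active set and the resets come from [4], where they serve a mistake bound. Our adversary recursively inserts candidates into gaps of an order, as Cormode and Veselý [7] do for quantile summaries of a single order. It rounds a linear program at a vertex, a standard device associated with Beck and Fiala [2].

## 2 Setting

The voters are $[n]$, and the *weight* of $U\subseteq[n]$ is $\|U\|=|U|/n$. Each voter $v$ has a strict ranking $\succ_v$ of the candidates seen so far. We write $\operatorname{top}_v(W)$ for her favourite in a nonempty set $W$. A rule with memory $k\ge1$ plays the following game, starting from $\mathcal M_0=\emptyset$.

> At each time $t=1,2,\dots$
> 1. The adversary presents a candidate $c_t$ and inserts it into every voter's ranking.
> 2. The rule sees the rankings and chooses $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{c_t\}$ with $|\mathcal M_t|\le k$.

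**Definition 2.1 (Objections and Memory).** *For a candidate $c$, a set $W$ of candidates and $V\subseteq[n]$, let*
$$\Delta_V(c,W)=\big\|\{v\in V: c\succ_v w\text{ for all }w\in W\}\big\|,$$
*and let $\Delta=\Delta_{[n]}$. The set $W$ is $\alpha$-undominated if $\Delta(c,W)<\alpha$ for every $c$ seen so far. The number $\kappa(m,\alpha)$ is the least $k$ such that, for every $n$, some deterministic rule with memory $k$ keeps $\mathcal M_t$ $\alpha$-undominated for all $t\le m$.*

**Remark 2.2 (What the rule may know).** As in [4], only stored items count as memory. Our lower bounds allow the rule to know $m$, to remember all rankings of discarded candidates, and to be judged only at time $m$. Our algorithms compare only stored candidates and the newcomer. We do not restrict running time.

We use one external result.

**Fact 2.3 ([6, Theorem 2]).** *For every positive integer $s$, every election has a $(9.8217/s)$-undominated set of at most $s$ candidates.*

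**Lemma 2.4 (Reduce).** *Let $\mathcal W$ be a nonempty family of disjoint nonempty sets of candidates, let $U\subseteq[n]$, and let $\eta>0$. There is a nonempty subfamily $\mathcal Y=\mathrm{Reduce}(\mathcal W,U)$ with $|\mathcal Y|\le10\|U\|/\eta+1$ such that, for every $W\in\mathcal W$,*
$$\big\|\{v\in U:\operatorname{top}_v(W)\succ_v\operatorname{top}_v(\textstyle\bigcup\mathcal Y)\}\big\|\le\eta .$$

*Proof.* If $U$ is empty, take any one set. Otherwise hold an election among the voters in $U$ whose candidates are the sets in $\mathcal W$, each ranked by its best member. Apply Fact 2.3 with $s=\lfloor10\|U\|/\eta\rfloor+1$, adding any one set if the result is empty. The weight in question is at most $9.8217\|U\|/s\le\eta$. ∎

## 3 Upper Bound: Merging Whole Committees

Our algorithms are recursive procedures. A running copy of a procedure can be asked at any time for its *summary*, which is a subset of the candidates it stores. To *stop* a copy means to store its summary and delete the rest of its state.

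Fix positive integers $b_1,\dots,b_d$, and use $\eta=\alpha/(2d)$ in Reduce. The procedure $\mathrm{Merge}(0)$ accepts one candidate, which is its summary. The procedure $\mathrm{Merge}(\ell)$ accepts up to $b_1\cdots b_\ell$ candidates and cuts them into blocks of length $b_1\cdots b_{\ell-1}$. It runs a new copy of $\mathrm{Merge}(\ell-1)$ on each block and stops that copy when the block is full. Its summary is $\bigcup\mathrm{Reduce}(\mathcal W,[n])$, where $\mathcal W$ consists of the summaries of all nonempty blocks so far.

**Theorem 1 (Upper Bound: Merging).** *For $\alpha\in(0,1)$ and positive integers $b_1,\dots,b_d$,*
$$\kappa(b_1\cdots b_d,\alpha)\le1+\sum_{\ell=1}^d b_\ell\,(21d/\alpha)^{\ell-1}.$$

The proof is in Section 6.1. Corollary 5 shows that the resulting guarantee is optimal up to a constant factor when the number of candidates is polynomial in the memory.

## 4 Upper Bound: Lazy Thresholds

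For constant $\alpha$, Theorem 1 gives memory $2^{O(\sqrt{\log m\log\log m})}$. We now replace its factor $d$ per level by a power of $\log d$.

**Theorem 2 (Upper Bound: Lazy Thresholds).** *There is an absolute constant $C$ such that, for all $\alpha\in(0,1)$ and all positive integers $m$ and $d$,*
$$\kappa(m,\alpha)\le\lceil m^{1/d}\rceil\,\big(C\log^3(2d)/\alpha^2\big)^d .$$
*In particular, $\log\kappa(m,\alpha)=O\big(\sqrt{\log m\cdot\log((\log\log m)/\alpha)}\big)$ for $m\ge16$ and $1/m\le\alpha\le1/2$.*

The proof is in Section 6.2. We first describe the algorithm.

### 4.1 Lazy Thresholds algorithm

The algorithm summarizes the past and gives each active voter $v$ a threshold $T_v$, her favourite candidate in that summary. A newcomer then falls into one of two cases.

- It beats the thresholds of many active voters. Then this single candidate replaces the past for those voters, so we store it and make them inactive.
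- It beats few thresholds. Then a small part of the old summary already serves a sizeable group of voters against it. We pass it to a recursive call that ignores this group.

Thresholds are recomputed only when the active set has halved. When that set is nearly empty, we reset it.

The parameters are
$$b=\lceil m^{1/d}\rceil,\quad g=\Big\lceil\frac d{\log(2d)}\Big\rceil,\quad\delta=\frac1g,\quad R=1+\lceil\log g\rceil,\quad\eta=\frac\alpha{3dR},\quad\lambda=\frac\alpha{3g}.$$

The procedure $\mathrm{Lazy}(\ell,V)$ serves the voters in $V$ and accepts up to $b^\ell$ candidates. For $\ell=0$ it stores its one candidate, which is its summary. For $\ell\ge1$ it cuts its input into blocks of length $b^{\ell-1}$ and runs a *main copy* of $\mathrm{Lazy}(\ell-1,V)$ on each block. It also runs *epochs*, which are divided into *phases*. Initially no epoch is running, and the family $\mathcal W$ of stored block summaries is empty.

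> **Algorithm 1: $\mathrm{Lazy}(\ell,V)$, on the arrival of $c$**
>
> 1. Give $c$ to the main copy.
> 2. If an epoch is running, let $O=\{v\in U:c\succ_vT_v\}$.
>    - If $\|O\|\le\lambda$, give $c$ to every running side copy.
>    - Otherwise, store $c$ as an *overtaker*, set $U\leftarrow U\setminus O$, and stop all side copies. Then call NewPhase if $\|U\|<u/2$, and call Launch if not.
> 3. If the block is full, stop the main copy, add its summary to $\mathcal W$, and start a new main copy. If in addition no epoch is running, start one: set $\mathcal P\leftarrow\mathcal W$ and $U\leftarrow V$, and call NewPhase.
>
> **NewPhase.** Set $u\leftarrow\|U\|$ and $\mathcal Y\leftarrow\mathrm{Reduce}(\mathcal P,U)$.
> - If $u<2\delta$, the epoch finishes, and $\mathcal Y$ is its *final family*.
> - Otherwise a phase begins. Set $T_v\leftarrow\operatorname{top}_v(\bigcup\mathcal Y)$ for $v\in U$. Split $\mathcal Y$ as evenly as possible into $h=\lfloor u/(2\delta)\rfloor$ groups, and call Launch.
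>
> **Launch.** For each group $\mathcal G$, let $U_{\mathcal G}=\{v\in U:T_v\in\bigcup\mathcal G\}$. If $\|U_{\mathcal G}\|\ge\delta$, the group *qualifies*, and a *side copy* of $\mathrm{Lazy}(\ell,V\setminus U_{\mathcal G})$ is started for it.

The recursion is finite, because every call lowers $\ell$ by one or lowers $\|V\|$ by at least $\delta$. A side copy receives a subsequence of its parent's input, so it gets at most $b^\ell$ candidates.

Whenever Launch is called we have $\|U\|\ge u/2\ge h\delta$. The $h$ sets $U_{\mathcal G}$ partition $U$, so some group qualifies. When a summary is requested, we choose for each phase an *anchor*, which is a group that qualified at the latest Launch of that phase. The sets $U_{\mathcal G}$ only shrink during a phase. Hence **the anchor qualified at every Launch of its phase**.

The *recent* epochs are the last finished epoch and the running epoch, whichever of these exist. A *gap candidate* is one that arrived while no epoch was running, and after the end of the last finished epoch if there is one. All gap candidates lie in a single block. Indeed, an epoch starts at the end of the first gap candidate's block, and that epoch must still be running.

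The summary of $\mathrm{Lazy}(\ell,V)$ is the union of:

1. the sets in the final family of the last finished epoch;
2. the overtakers of the recent epochs;
3. for each phase of a recent epoch, the sets in its anchor and the summaries of all side copies started for that anchor;
4. the summary of the block that contains the gap candidates, if there are any.

A nonempty input has a nonempty summary. This follows from item 1 if an epoch has finished, and from item 4 and induction on $\ell$ otherwise. Summaries of different blocks are disjoint, so every call to Reduce meets the conditions of Lemma 2.4.

The voting rule runs $\mathrm{Lazy}(d,[n])$. Its memory consists of all candidates stored anywhere in the recursion.

## 5 Lower Bound

Our deterministic lower bounds all come from one adversary.

**Theorem 3 (Lower Bound).** *Let $n,k,b_1,\dots,b_d$ be positive integers, let $\mu\in(0,1)$, and let $m\ge b_1\cdots b_d$. For every deterministic rule with memory $k$, there is a stream of $m$ candidates containing a candidate $c$ with*
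$$\Delta(c,\mathcal M_m)\ \ge\ \mu\Big(1-k\mu^d-\sum_{\ell=1}^d\Big\lfloor\frac k{b_\ell}\Big\rfloor\mu^{\ell-1}\Big)-\frac kn .$$
*The same holds with probability one for a randomized rule, if the adversary can see the memory.*

The proof is in Section 6.3. Each block of the stream ends with a *witness* candidate and about $\mu n$ *supporters*, such that no remembered member of the block beats the witness for many supporters. Supporters rank the next block just below the witness, and all other voters rank it above the whole block. After enough blocks, the rule must have nearly forgotten one of them. For the supporters of that block, later blocks are useless, and each member of an earlier block is less useful than before by a factor $\mu$. Repeating this on $d$ levels makes every remembered candidate almost useless.

The following corollaries are proved in Section 6.4.

**Corollary 4 (Memory).** *For fixed $\alpha\in(0,1)$ and $m\to\infty$,*
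$$\log\kappa(m,\alpha)\ge(1-o(1))\sqrt{2\log m\,\log(1/\alpha)} .$$
*Uniformly for $1/m\le\alpha\le1/\log\log m$, we have $\log\kappa(m,\alpha)=\Theta\big(\sqrt{\log m\,\log(1/\alpha)}\big)$.*

**Corollary 5 (Polynomially Many Candidates).** *Fix $\rho>1$, and let $\theta\in(0,1)$ be the solution of $\sum_{\ell\ge0}\max(0,1-\ell\theta)=\rho$. As $k\to\infty$,*
$$\inf\{\alpha:\kappa(\lfloor k^\rho\rfloor,\alpha)\le k\}=\Theta_\rho(k^{-\theta}).$$

The offline answer is $\Theta(1/k)$. So the best online approximation factor for local stability is $\Theta(k^{1-\theta})$. It is $\Theta(\sqrt k)$ with $k^{3/2}$ candidates, and $\Theta(k^{2/3})$ with $k^2$ candidates.

**Corollary 6 (Unbounded Streams).** *Let $1\le k<n$. For every deterministic rule with memory $k$, there is a finite stream after which at least $n-k$ voters prefer one candidate to the entire memory. Keeping the favourites of $k$ fixed voters ensures that at most $n-k$ do.*

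On unbounded streams, then, no deterministic rule has a better guarantee than appointing $k$ dictators. A Condorcet winning set requires memory exactly $\lfloor n/2\rfloor+1$.

**Remark 5.1 (Rank-JR).** A committee of size $k$ violates $\gamma$-approximate rank-JR [5] if, for some $r$, at least $\gamma n/k$ voters share a candidate in their top $r$ and none of them has a committee member there. Corollary 6 rules out every $\gamma<k$ for deterministic rules in our model.

To see this, take the objecting voters and their candidate $c$, and let $r$ be the worst rank that any of them gives $c$. For each such voter, add candidates that she ranks first and all others rank last, until she gives $c$ rank $r$. The final memory contains added candidates of at most $k$ voters. This leaves a violating group of at least $n-2k$ voters, and $n$ can be arbitrarily large.

Finally, constant memory is impossible even when the rule's random choices are hidden.

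**Theorem 7 (Lower Bound: Oblivious Adversary).** *Fix $\alpha\in(0,1)$. Suppose that a randomized rule with memory $k$ ends with an $\alpha$-undominated memory with probability at least $1/2$, for every $n$ and every fixed stream of $m$ candidates. Then $k\ge(\log m)^{\log(1/\alpha)-o(1)}$.*

The proof is in Section 6.5.

## 6 Proofs

### 6.1 Proof for Theorem 1

Reduce returns at most $10/\eta+1\le21d/\alpha$ sets. By induction, a summary of $\mathrm{Merge}(\ell)$ has at most $(21d/\alpha)^\ell$ members. At any time there is one running copy per level, and the copy on level $\ell\ge1$ stores at most $b_\ell$ summaries of level $\ell-1$. This gives the memory bound.

We claim that $\Delta(c,K)\le\ell\eta$ whenever $K$ is the summary of $\mathrm{Merge}(\ell)$ and $c$ is in its input. This is clear for $\ell=0$. For $\ell\ge1$, let $W$ be the summary of the block containing $c$. A voter $v$ who prefers $c$ to all of $K$ either prefers $c$ to all of $W$, or prefers $\operatorname{top}_v(W)$ to all of $K$. The first kind has weight at most $(\ell-1)\eta$ by induction. The second has weight at most $\eta$ by Lemma 2.4.

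The memory contains the summary of $\mathrm{Merge}(d)$, and $d\eta<\alpha$. ∎

### 6.2 Proof for Theorem 2

We first count what happens in one epoch. We then bound the error, the size of a summary and the memory, in that order. Put
$$q=40\delta/\eta+2,\qquad X=4Rq,\qquad D=12g/\lambda .$$

**Lemma 6.1 (One Epoch).** *An epoch has at most $R-1$ phases, $R$ calls to Reduce, $1/\lambda$ overtakers and $2/\lambda$ calls to Launch. Each Launch starts at most $g$ side copies. Each group and each final family consists of at most $q$ block summaries.*

*Proof.* The value $u$ is at most $1$ at the first call to NewPhase, and it halves between calls. The $i$-th call begins a phase only if $2^{1-i}\ge2\delta$, that is, only if $i\le\log g$. At most one further call occurs.

Each overtaker removes weight more than $\lambda$ from $U$, so there are at most $1/\lambda$ of them. Launch is called at most once at the start and once per overtaker. Each call starts at most $h\le g$ copies.

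Since $h\ge\max(1,u/(4\delta))$, a group has at most $\lceil(10u/\eta+1)/h\rceil\le q$ sets. A final family has at most $20\delta/\eta+1\le q$ sets. ∎

Say that a copy of $\mathrm{Lazy}(\ell,V)$ has *type* $(\ell,r)$, for an integer $r\ge1$, if $\|V\|\le r\delta$. Its main copies have type $(\ell-1,r)$. If $r=1$, every epoch finishes as soon as it starts, so there are no phases, overtakers or side copies. If $r\ge2$, the side copies have type $(\ell,r-1)$. The next three lemmas use induction on $\ell+r$, and all three are immediate for $\ell=0$.

**Lemma 6.2 (Error Bound).** *Let $K$ be the summary of a copy of $\mathrm{Lazy}(\ell,V)$ of type $(\ell,r)$. Every candidate $c$ that this copy has received satisfies*
$$\Delta_V(c,K)\le\ell R\eta+(r-1)\lambda .$$

*Proof.* There are three cases, according to when $c$ arrived.

*Case 1: $c$ is a gap candidate.* Then $K$ contains the summary of its block, and induction applies.

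*Case 2: $c$ arrived during a recent epoch.* If $c$ is an overtaker, then $c\in K$ and $\Delta_V(c,K)=0$. Otherwise, let $\mathcal G$ be the anchor of its phase. This group qualified at the last Launch before $c$ arrived, and $U$ did not change in between. Fix $U_{\mathcal G}$ and the thresholds as they were at that Launch.

The candidate $c$ was given to a side copy on $V\setminus U_{\mathcal G}$ whose summary lies in $K$. By induction,
$$\Delta_{V\setminus U_{\mathcal G}}(c,K)\le\ell R\eta+(r-2)\lambda .$$
Every $v\in U_{\mathcal G}$ has $T_v\in\bigcup\mathcal G\subseteq K$. Since $c$ is not an overtaker, $\Delta_{U_{\mathcal G}}(c,K)\le\lambda$. Adding the two bounds gives the claim.

*Case 3: $c$ arrived before the last finished epoch started.* The summary $W$ of its block then belongs to that epoch's family $\mathcal P$. Call $v\in V$ *bad* if either

- $c\succ_v\operatorname{top}_v(W)$, or
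- at some call to Reduce in that epoch, $v\in U$ and $\operatorname{top}_v(W)\succ_v\operatorname{top}_v(\bigcup\mathcal Y)$.

By induction and Lemmas 2.4 and 6.1, the bad voters have weight at most $(\ell-1)R\eta+(r-1)\lambda+R\eta$.

Suppose $v$ is not bad. If $v$ was still in $U$ when the epoch finished, the final family contains a candidate $w\succeq_v\operatorname{top}_v(W)\succeq_vc$. Otherwise $v$ was removed in some phase by an overtaker $w$, and then $w\succ_vT_v\succeq_v\operatorname{top}_v(W)\succeq_vc$. In both cases $w\in K$, so $v$ does not contribute to $\Delta_V(c,K)$. ∎

**Lemma 6.3 (Summary Size).** *A copy of type $(\ell,r)$ has a summary of size at most $X^\ell D^{r-1}$.*

*Proof.* By Lemma 6.1, the summary uses at most $q+2(R-1)q+1\le X/2$ block summaries. These contribute at most $X^\ell D^{r-1}/2$ candidates. If $r\ge2$, it also uses at most $2/\lambda$ overtakers and $4/\lambda$ summaries of side copies. These contribute at most $(6/\lambda)X^\ell D^{r-2}\le X^\ell D^{r-1}/2$. ∎

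**Lemma 6.4 (Memory Bound).** *A copy of type $(\ell,r)$, together with all copies running below it, stores at most $bX^\ell D^{r-1}$ candidates.*

*Proof.* The main copy and the at most $b$ stored block summaries account for at most $2bX^{\ell-1}D^{r-1}$ candidates. This is at most half the bound, since $X\ge4$.

If $r\ge2$, at most $g$ side copies are running. There have been at most $b$ epochs, each storing at most $1/\lambda$ overtakers and $2g/\lambda$ summaries of side copies. Together these account for at most
$$\Big(g+\frac1\lambda+\frac{2g}\lambda\Big)\,bX^\ell D^{r-2}\le\frac12\,bX^\ell D^{r-1}$$
candidates. ∎

*Proof of Theorem 2.* The copy $\mathrm{Lazy}(d,[n])$ has type $(d,g)$ and accepts $b^d\ge m$ candidates. The memory contains its summary at all times. By Lemma 6.2, every objection has weight at most $dR\eta+g\lambda=2\alpha/3<\alpha$.

By Lemma 6.4, the memory is at most $bX^dD^{g-1}$. We have $g\le d$, so $R=O(\log 2d)$. Also $\delta/\eta=3dR/(\alpha g)\le3R\log(2d)/\alpha$. Hence $X=O(\log^3(2d)/\alpha)$. Moreover, $D=36g^2/\alpha$ and $g-1\le d/\log(2d)$, so
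$$D^{g-1}\le(36/\alpha)^d\,d^{\,2d/\log(2d)}\le(144/\alpha)^d .$$
This proves the first bound.

For the second, put $L=\log((\log\log m)/\alpha)$ and $d=\lceil\sqrt{\log m/L}\,\rceil$. Then $\log(C\log^3(2d)/\alpha^2)=O(L)$, and so
$$\log\kappa(m,\alpha)=O\big((\log m)/d+dL\big)=O\big(\sqrt{L\log m}+L\big).$$
Since $\alpha\ge1/m$, we have $L=O(\log m)$, and the last term is absorbed. ∎

### 6.3 Proof for Theorem 3

The adversary chooses supporters with the following lemma.

**Lemma 6.5 (Splitting).** *Let $s\ge1$ and $\mu\in(0,1)$. Given at most $s$ sets $A_i\subseteq[n]$, there is a set $S\subseteq[n]$ with $\mu n-s\le|S|\le\mu n$ and $|S\cap A_i|\le\mu|A_i|$ for all $i$.*

*Proof.* Maximize $\sum_vx_v$ over $x\in[0,1]^n$ subject to $\sum_{v\in A_i}x_v\le\mu|A_i|$ for all $i$. The constant vector $\mu$ is feasible, so the optimum is at least $\mu n$. At an optimal vertex, $n$ linearly independent constraints are tight, so at most $s$ coordinates are fractional. The coordinates equal to $1$ form a set $S$ of size at least $\mu n-s$ that satisfies the intersection bounds. If $|S|>\mu n$, delete elements until $|S|=\lfloor\mu n\rfloor\ge\mu n-s$. ∎

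A *slot* specifies one insertion position in each voter's current ranking. The procedure $\mathrm{Build}(\ell,\sigma)$ presents a *block* $B$ of $b_1\cdots b_\ell$ candidates. When it finishes, they occupy a contiguous stretch of every ranking, at the slot $\sigma$. It returns a witness $c\in B$ and a set $G$ of supporters. For $w\in B$, define
$$A_B(w)=\{v\in G:w\succeq_vc\}.$$
These are the supporters whom $w$ would stop from objecting. Later insertions do not change this set. At any moment, the *current set* of a previously presented candidate $w$ is $A_B(w)$, where $B$ is the largest finished block containing $w$.

> **Algorithm 2: $\mathrm{Build}(\ell,\sigma)$**
>
> If $\ell=0$, apply Lemma 6.5 with $s=k$ to the current sets of the candidates in memory. Present a new candidate $c$ at $\sigma$, let the rule respond, and return $(c,S_c)$, where $S_c$ is the set given by the lemma.
>
> If $\ell\ge1$, put $\sigma_1=\sigma$ and do the following.
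> 1. For $j=1,\dots,b_\ell$, run $\mathrm{Build}(\ell-1,\sigma_j)$, obtaining a block $B_j$ and a pair $(c_j,G_j)$. The slot $\sigma_{j+1}$ lies immediately below $c_j$ for voters in $G_j$, and immediately above all of $B_j$ for the other voters.
> 2. Let $\mathcal M$ be the present memory. Choose $i$ with $|\mathcal M\cap B_i|\le\lfloor k/b_\ell\rfloor$.
> 3. Return $c=c_i$ and $G=G_i\setminus\bigcup_{w\in\mathcal M\cap B_i}A_{B_i}(w)$.

The index in step 2 exists by the pigeonhole principle.

**Lemma 6.6 (Order Between Blocks).** *Within one call of Build, let $j<j'$, $w\in B_j$ and $z\in B_{j'}$. Then $w\succ_vz$ if and only if $v\in A_{B_j}(w)$.*

*Proof.* By construction, the members of $B_j$ above $\sigma_{j+1}$ in the ranking of $v$ are exactly those $w$ with $v\in A_{B_j}(w)$. Each later slot lies inside, or at an end of, the block inserted at the preceding slot. So all later slots, and the blocks placed in them, have the same position relative to $B_j$. ∎

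**Lemma 6.7 (Invariant).** *Suppose $\mathrm{Build}(\ell,\sigma)$ finishes a block $B$ and returns $(c,G)$. Let $\mathcal M$ be the memory at that moment. Then:*

*(a) $G\subseteq S_c$;*

*(b) $|G|\ge\mu n-k-n\sum_{j=1}^{\ell}\lfloor k/b_j\rfloor\mu^{j}$;*

*(c) $|A_B(w)|\le\mu^{\ell+1}n$ for every $w\in\mathcal M\cap B$.*

*Proof.* For $\ell=0$ we have $G=A_B(c)=S_c$, and Lemma 6.5 gives all three claims.

Let $\ell\ge1$. A candidate in $\mathcal M$ has been in memory ever since it arrived. In particular, each $w\in\mathcal M\cap B_j$ was in memory when $B_j$ finished. By induction,
$$|A_{B_j}(w)|\le\mu^\ell n\qquad\text{for all }w\in\mathcal M\cap B_j. \tag{1}$$

Claim (a) holds because $G\subseteq G_i\subseteq S_{c_i}$. By (1), step 3 removes at most $\lfloor k/b_\ell\rfloor\mu^\ell n$ voters, which gives (b).

For (c), let $w\in\mathcal M\cap B_j$.

- If $j=i$, step 3 ensures that $A_B(w)=\emptyset$.
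- If $j>i$, every $v\in G$ lies in $G_i=A_{B_i}(c)$. Lemma 6.6 gives $c\succ_vw$, so again $A_B(w)=\emptyset$.
- If $j<i$, Lemma 6.6 and (a) give $A_B(w)=G\cap A_{B_j}(w)\subseteq S_c\cap A_{B_j}(w)$. When $S_c$ was chosen, $w$ was in memory, $B_j$ was finished and $B$ was not. So $A_{B_j}(w)$ was one of the sets given to Lemma 6.5. With (1), this yields $|A_B(w)|\le\mu|A_{B_j}(w)|\le\mu^{\ell+1}n$. ∎

*Proof of Theorem 3.* Run Build on level $d$, starting from empty rankings. It produces a block $B$ and a pair $(c,G)$. Let $\mathcal M$ be the memory at that point. Every voter in $G\setminus\bigcup_{w\in\mathcal M}A_B(w)$ prefers $c$ to all of $\mathcal M$. By Lemma 6.7(c), there are at least $|G|-k\mu^{d+1}n$ such voters. Substituting (b) and dividing by $n$ gives the stated bound.

If $m>b_1\cdots b_d$, insert the remaining candidates at the bottom of every ranking. This cannot decrease the objection.

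The construction uses only the observed contents of the memory. It therefore works on every run of a randomized rule as well. ∎

### 6.4 Proofs for Corollaries 4–6

*Proof of Corollary 4.* Let $k=\kappa(m,\alpha)$. Fix $\mu\in(\alpha,1)$ and put $\gamma=(\mu-\alpha)/(2\mu)$. Let $d$ be the least positive integer with $k\mu^d\le\gamma/2$, so that $d=\log k/\log(1/\mu)+O(1)$. Choose
$$b_\ell=\lceil2dk\mu^{\ell-1}/\gamma\rceil\le4dk\mu^{\ell-1}/\gamma,\qquad n\ge2k/(\mu-\alpha).$$
The bound in Theorem 3 is then at least $\mu(1-\gamma)-k/n\ge\alpha$. Hence $m<b_1\cdots b_d$. In particular $k\to\infty$ with $m$, and
$$\log m\le d\log k-\binom d2\log\frac1\mu+O(d\log d)=\frac{\log^2k}{2\log(1/\mu)}+O(\log k\log\log k).$$
Since $\mu$ can be arbitrarily close to $\alpha$, the first claim follows.

For the second claim, $m$ is large, so we may assume $\alpha\le1/16$. Take $\mu=4\alpha\le\sqrt\alpha$, $d=\lceil\log(2k)/\log(1/\mu)\rceil$, every $b_\ell=k+1$, and $n\ge k/\alpha$. The bound in Theorem 3 is at least $\mu/2-\alpha=\alpha$. So $m<(2k)^d$, which gives
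$$\log m\le\log(2k)+\frac{2\log^2(2k)}{\log(1/\alpha)} .$$
One of the two terms on the right is at least $(\log m)/2$. Since $\log(1/\alpha)\le\log m$, either case gives $\log(2k)\ge\frac12\sqrt{\log m\log(1/\alpha)}$. Theorem 2 gives the matching upper bound, because $(\log\log m)/\alpha\le1/\alpha^2$. ∎

*Proof of Corollary 5.* The sum defining $\theta$ is continuous and strictly decreasing on $(0,1]$, with range $[1,\infty)$. So $\theta$ exists and is unique. Put $d=\lceil1/\theta\rceil\ge2$. The exponents $1-(\ell-1)\theta$, for $\ell=1,\dots,d$, are positive and sum to $\rho$. Let $k$ be large.

For the upper bound, put $C_1=(4d)^d$, $Z=k^\theta/C_1$ and $\alpha=21d/Z$. Take
$$b_\ell=\Big\lfloor\frac k{2dZ^{\ell-1}}\Big\rfloor\ge\frac{C_1^{\ell-1}k^{1-(\ell-1)\theta}}{4d}.$$
Since $d\ge2$, we get $b_1\cdots b_d\ge C_1k^\rho/(4d)^d=k^\rho$. Theorem 1 uses memory at most $1+k/2\le k$.

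For the lower bound, put $c_1=(5d)^{-d}$ and $\mu=c_1k^{-\theta}$. Take $n\ge4k/\mu$ and
$$b_\ell=\lceil4dk\mu^{\ell-1}\rceil\le5dk\mu^{\ell-1}.$$
Then $b_1\cdots b_d\le(5d)^dc_1k^\rho=k^\rho$. The sum in Theorem 3 is at most $1/4$, and $k\mu^d\le c_1^d\le1/4$. So the adversary forces an objection of weight at least $\mu/2-\mu/4=\mu/4$. ∎

*Proof of Corollary 6.* Take $\mu=1-1/(2n)$, every $b_\ell=k+1$, and $d$ so large that $nk\mu^d<1/2$. By Theorem 3, the number of objecting voters exceeds $n-k-1$. It is an integer, so it is at least $n-k$. Conversely, a voter whose favourite is in memory never objects, and one memory cell suffices to track that favourite. ∎

### 6.5 Proof for Theorem 7

Fix $\mu\in(\alpha,1)$, and let $d$ be the least positive integer with $k\mu^{d+1}\le(\mu-\alpha)/2$. Put
$$Q=3dk,\qquad b_\ell=Q^{2^{d-\ell}},\qquad m_0=b_1\cdots b_d=Q^{2^d-1},$$
and take $n\ge2m_0/(\mu-\alpha)$. Suppose that $m\ge m_0$.

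We change Algorithm 2 in two places, so that it never looks at the memory.

- On level $0$, apply Lemma 6.5 with $s=m_0$ to the current sets of *all* earlier candidates.
- In steps 2 and 3, choose $i$ uniformly at random and return $(c_i,G_i)$.

Pad the stream to length $m$ as before. The resulting random stream is independent of the rule's coins.

Say that a call on level $\ell\ge1$ *fails* if its chosen block $B_i$ meets the memory at the moment of the choice. The index $i$ is independent of everything before that moment, so the call fails with probability at most $k/b_\ell$. There are $b_{\ell+1}\cdots b_d=b_\ell/Q$ calls on level $\ell$. Hence some call fails with probability at most $dk/Q=1/3$.

Suppose that no call fails. Then the original step 3 would have removed no voters in any call. The proofs of Lemma 6.7(a) and (c) therefore apply unchanged, and the final set of supporters is $G=S_c$, of size at least $\mu n-m_0$. It follows that
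$$\Delta(c,\mathcal M_m)\ge\mu-m_0/n-k\mu^{d+1}\ge\alpha .$$

By averaging, there is a fixed stream on which the rule succeeds with probability at most $1/3$, a contradiction. So $m<m_0$, and
$$\log m\le2^d\log Q=O\big(k^{1/\log(1/\mu)}\log(2k)\big).$$
This gives $k\ge(\log m)^{\log(1/\mu)-o(1)}$. Letting $\mu$ tend to $\alpha$ completes the proof. ∎
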